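# Learning with Unequal Gains in a Network of Cournot Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms in a network of Cournot markets, with linear demand of common slope and identical quadratic costs, estimate the demand intercept of every market they serve. If all estimates are updated with the same gain, learning is known to be stable on every network. I ask how unequal the gains may be before an interior equilibrium loses local stability. In the worst case over slopes and over networks with at most $n$ firms per market, the critical ratio of the largest to the smallest gain is $1+(C+o(1))/\sqrt n$ as $n\to\infty$, where $C^2=\frac{32}{27}(35+13\sqrt{13})$. Arbitrarily small differences in gains therefore destabilize suitable economies, although the game has a strictly concave potential. Trees, complete networks and regular bipartite Ramanujan networks are stable for all gains. Complete networks are the only connected networks that remain stable for all gains and slopes however often their firms are replicated.

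**Keywords:** Cournot competition, least squares learning, heterogeneous gains, D-stability, networks

## 1 Introduction

Prices are supposed to coordinate firms that know little about each other (Hayek, 1945). Kreuzmair (2024) gives this idea a precise form in a network of Cournot markets. Each firm sees only prices and its own sales, and estimates the size of each of its markets by least squares. He shows that the steady state is stable on every network, and that its slowest mode decays at least as fast as $t^{-1/2}$.

These firms are coordinated in one respect: every estimate is updated with the same gain $1/t$. A firm may well give recent data more weight in one market than in another, and its rivals may choose differently. The question of this paper is how closely the gains have to agree.

One might expect that they need not agree at all. The game has a strictly concave potential. Moreover, gains that vary only across firms never cause instability, and neither do gains that vary only across markets (Proposition 3.2).

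The main result shows that this expectation is wrong and measures by how much. Take the worst case over all demand slopes and all networks with at most $n$ firms per market. Then the largest relative difference in gains that preserves stability is asymptotic to $C/\sqrt n$, for an explicit constant $C\approx9.85$ (Theorem 1). Beyond this threshold there are economies, with only two gain values and an interior equilibrium, in which aggregate quantities have probability zero of converging to equilibrium. These economies have crowded markets, and marginal costs that are steep relative to demand. For small differences in gains, neither feature can be dropped.

I then ask which networks are immune. Trees are stable for all gains. So are complete networks and regular bipartite Ramanujan networks, however crowded their markets. Every connected network that is not complete becomes unstable, for some slope and some gains, once its firms are replicated often enough (Theorem 2). Throughout, stability refers to the linear dynamics that apply near an interior equilibrium.

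The role of adjustment speeds in Cournot oligopoly has been studied since Theocharis (1960) and Fisher (1961). Okuguchi and Szidarovszky (1999) give stability conditions for multi-product firms, and Bimpikis et al. (2019) analyze the static network game. The learning model used here, and the analysis of equal gains, are due to Kreuzmair (2024).

In macroeconomics, Giannitsarou (2003), Honkapohja and Mitra (2006) and Kolyuzhnov (2008) study learning with heterogeneous gains. The observation that such gains can alter stability conditions comes from this literature. So does the link with D-stability, the stability of a matrix under all positive diagonal scalings. My contribution is a sharp threshold and a classification of networks.

The closest work in game theory is Ghosh (2026), on best-response dynamics with player-specific speeds. There, unequal speeds can create cycles in socially concave games, but they are harmless in potential games. Ghosh also finds a threshold of order $1/\sqrt n$ in congestion games, which concerns differences in payoffs. Here payoffs always admit a potential, and the instability comes from a firm updating its several beliefs at different speeds.

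The stability proof tests the eigenvalue equation against $|z|^{p-2}z$. This device comes from the $L^p$ theory of semigroups and elliptic operators (Liskevich & Perelmuter, 1995; Cialdea & Maz'ya, 2005). With the right $p$ it matches an explicit unstable network. That network reduces to a chain with asymmetric couplings, of the kind studied by Hatano and Nelson (1996).

Section 2 sets out the model and Section 3 treats general networks. Section 4 considers special networks, Section 5 varies the number of firms, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

Markets $m\in\mathcal M$ and firms $j\in\mathcal J$ form a finite bipartite graph without isolated nodes. It has link set $E$ and biadjacency matrix $G$. Firm $j$ serves the $M_j$ markets in $\mathcal M_j$, and market $m$ has the $J_m$ firms in $\mathcal J_m$. A link is written $e=(m,j)$.

Let $Q^m_t$ be total supply to market $m$ and $Q^j_t$ total output of firm $j$. Costs are $\frac12(Q_t^j)^2$, and prices are

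$$p_t^m=\max\{\alpha_m-\tfrac\beta2Q_t^m+\varepsilon_t^m,\,0\},\qquad\beta>0.$$

A small $\beta$ thus means that marginal cost is steep relative to demand. The shocks are i.i.d. across markets and periods, bounded and atomless, with mean zero.

Firm $j$ believes that inverse demand on link $e$ is $a^e_{t-1}-\frac\beta2q$. It chooses nonnegative quantities $q_t^e$ to maximize perceived profit, and then updates

$$a_t^e=a_{t-1}^e+\frac{\gamma_e}{t}\Big(p_t^m+\frac\beta2q_t^e-a_{t-1}^e\Big).\tag{1}$$

I call $\gamma_e>0$ the *gain* of link $e$ and write $\Gamma=\operatorname{diag}(\gamma_e)$. Least squares with weight $r^{\gamma-1}$ on the $r$-th observation has step size asymptotic to $\gamma/t$. Kreuzmair's model is the case $\Gamma=I$ with equal intercepts.

## 3 General Network

### Firm decisions

Define $E\times E$ matrices $N$ and $F$ as follows. The entry $N_{ee'}$ is one if $e$ and $e'$ have the same market, $F_{ee'}$ is one if they have the same firm, and all other entries are zero. Both matrices are positive semidefinite, so

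$$H=\beta I+F\qquad\text{and}\qquad S=F+\tfrac\beta2(I+N)$$

are positive definite. Interior decisions satisfy $Hq_t=a_{t-1}$.

Let $\alpha\in\mathbb R^E$ have entry $\alpha_m$ on every link of market $m$. With linear demand, the full-information game has the potential $\alpha^\top q-\frac12q^\top Sq$. I call the equilibrium *interior* if $\bar q=S^{-1}\alpha$ is positive and the associated mean prices exceed the bound on the shocks. The corresponding beliefs are $\bar a=H\bar q$.

Every network and slope admit an interior equilibrium. For example, the intercepts $\alpha_m=1+\frac\beta2\sum_{j\in\mathcal J_m}(M_j+\beta/2)^{-1}$ give $\bar q_e=(M_j+\beta/2)^{-1}$ and mean prices equal to one, so any shock bound below one will do.

### Dynamics of firm beliefs

Put $\hat a_t=a_t-\bar a$, and let $\mathcal E_t$ have entry $\varepsilon^m_t$ on the links of market $m$. While no nonnegativity constraint binds, (1) reads

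$$\hat a_t=\hat a_{t-1}-\frac1t\,\Gamma(A\hat a_{t-1}-\mathcal E_t),\qquad A=I+\tfrac\beta2(N-I)H^{-1}=SH^{-1}.\tag{2}$$

This $A$ is Kreuzmair's learning matrix restricted to existing links. It does not depend on the intercepts. As a product of two positive definite matrices, it has positive eigenvalues.

### Stochastic approximation and analysis

**Definition 3.1** (Stability). An economy, consisting of a network, a slope and gains, is *stable* if all eigenvalues of $\Gamma A$ have positive real part. It is *unstable* if some eigenvalue has negative real part.

**Proposition 3.1.** *In a stable economy, the linear recursion (2) converges to zero almost surely. In an unstable economy with an interior equilibrium, the probability that all $Q^m_t$ converge to their equilibrium values is zero. The second statement holds for the full model (1), including its constraints, and for any initial beliefs.*

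*Proof.* See Appendix A.1. □

The remaining results rest on the following form of the eigenvalue problem.

**Lemma 3.1.** *Let $\operatorname{Re}s>-\gamma_{\min}/2$ and put $v_e=\dfrac{\gamma_e}{2(\gamma_e+s)}$. Then $-s$ is an eigenvalue of $\Gamma A$ if and only if the system*

$$(1-v_e)q_e=\mu_j-v_eX_m,\qquad X_m=\sum_{j\in\mathcal J_m}q_{mj},\qquad-\beta\mu_j=\sum_{m\in\mathcal M_j}q_{mj}\tag{3}$$

*has a nonzero complex solution. If $\operatorname{Re}s>0$, this remains true when some gains are zero.*

*Proof.* Write $a=Hq$, so that $a_e=\beta(q_e-\mu_j)$. Row $e$ of $\Gamma Aa=-sa$ is $(\gamma_e+s)a_e=-\gamma_e\frac\beta2(X_m-q_e)$. Divide by $\beta(\gamma_e+s)$. □

I refer to the three parts of (3) as the link, market and firm equations. The last two imply

$$\sum_mX_m+\beta\sum_j\mu_j=0.\tag{4}$$

If $\operatorname{Re}s\ge0$, then $\operatorname{Re}(1/v_e)\ge2$, and therefore

$$\operatorname{Re}v_e\ge2|v_e|^2,\qquad|v_e|\le\tfrac12.\tag{5}$$

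**Proposition 3.2.** *Each of the following conditions implies stability.*

*(a) For every market, $J_m-\big(\sum_{j\in\mathcal J_m}\gamma_{mj}\big)^2\big/\sum_{j\in\mathcal J_m}\gamma_{mj}^2\le8$.*

*(b) For every firm, $\big(\sum_{m\in\mathcal M_j}\gamma_{mj}\big)\big(\sum_{m\in\mathcal M_j}\gamma_{mj}^{-1}\big)<(M_j+2\beta)^2$.*

*Proof.* See Appendix A.2. □

Condition (a) holds if gains depend only on the market, and (b) holds if they depend only on the firm. Instability therefore requires disagreement both within a market and within a firm.

**Definition 3.2** (Tolerance). The *spread* of the gains is $\theta=\gamma_{\max}/\gamma_{\min}-1$. The *tolerance* $\theta_n$ is the supremum of all $x$ such that every economy with $\max_mJ_m\le n$ and spread at most $x$ is stable.

**Theorem 1** (Square-Root Law). *As $n\to\infty$,*

$$\sqrt n\,\theta_n\to C=\sqrt{\tfrac{32}{27}\big(35+13\sqrt{13}\big)}=9.85\ldots$$

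*More precisely, fix $c>0$ and let $n$ be sufficiently large.*

*(a) If $c<C$, every economy with at most $n$ firms per market and spread at most $c/\sqrt n$ is stable.*

*(b) If $c>C$, there is a network with at most $n$ firms per market and exactly two markets per firm, together with two-valued gains of spread at most $c/\sqrt n$, that is unstable for all sufficiently small $\beta$.*

*Proof.* See Appendices A.3 and A.4. □

Part (a) is uniform in the number of markets, the degrees of the firms and the slope. The networks in part (b) are strongly connected in Kreuzmair's sense: every firm and every market has at least two links. By Proposition 3.1, the failure extends to the aggregate quantities, which are learned fastest when gains are equal.

Proposition 3.2 also gives bounds at finite $n$. As shown in Appendix A.2, instability requires both

$$\theta^2\max_mJ_m>32\qquad\text{and}\qquad\theta^2\max_jM_j\ge16\beta.\tag{6}$$

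The restriction to small $\beta$ in part (b) is therefore necessary.

The intuition is as follows. Firms with steep costs mainly shift output between markets. When many of them join two markets, they nearly equalize the fluctuations of the prices they *believe* to prevail there. Beliefs lag behind prices, and unequal gains give unequal lags, so the actual prices oscillate slightly out of phase. These phase differences accumulate along a chain of markets. Eventually a glut in one region coincides with a shortage in another, and the oscillation can sustain itself without any change in total output.

## 4 Networks with a special structure

### 4.1 Complete and well-mixed networks

Let $\sigma_2(G)$ be the second singular value of $G$, taken to be zero if $G$ has rank one.

**Proposition 4.1.** *Suppose that every firm serves $d$ markets, all markets have the same number of firms, and $\sigma_2(G)<2\sqrt{d+\beta}$. Then, for all gains, every eigenvalue of $\Gamma A$ has real part at least $\gamma_{\min}/2$.*

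*Proof.* See Appendix A.5. □

On these networks Kreuzmair's bound of $1/2$ survives, scaled by the smallest gain. Complete networks qualify because $\sigma_2=0$. So do $d$-regular bipartite Ramanujan graphs, which are defined by $\sigma_2\le2\sqrt{d-1}$. Infinitely many such graphs exist for every $d\ge3$ (Marcus et al., 2015).

### 4.2 Trees

**Proposition 4.2.** *If the bipartite graph has no cycle, the economy is stable for all slopes and gains.*

*Proof.* See Appendix A.6. □

### 4.3 A line of markets

The networks used for Theorem 1(b) have very many markets. Instability at spread $\theta$ can already be obtained with $O(1/\theta)$ markets.

**Proposition 4.3.** *There is a constant $K$ such that the following holds for every sufficiently large $L$. Arrange $2L$ markets on a line, join each neighboring pair by $k$ firms, and let $\beta=k^{-2}$. For all sufficiently large $k$, some choice of gains in $\{1,1+K/L\}$ makes the economy unstable.*

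*Proof.* See Appendix A.7. □

## 5 Comparative statics in the number of firms

When markets have few firms, no agreement on gains is needed.

**Proposition 5.1.** *The tolerance $\theta_n$ is infinite for $n\le13$ and finite for $n\ge30$.*

*Proof.* See Appendix A.8. □

Now fix the pattern of market access and let firms enter. The *$k$-replica* of a network replaces each firm by $k$ firms that serve the same markets. The copies may use different gains.

**Theorem 2** (Robustness to Entry). *Consider a connected network. If it is complete, all its replicas are stable for all slopes and gains. If it is not complete, every sufficiently large replica is unstable for some slope and some gains.*

*Proof.* See Appendix A.9. □

In particular, two markets suffice for instability. The theorem applies, for instance, to the network with two markets and three firms in Figure 1 of Kreuzmair (2024).

## 6 Conclusion

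Least squares learning is stable on every Cournot network when gains are equal. With up to $n$ firms per market, this guarantee tolerates relative differences in gains of $(C+o(1))/\sqrt n$ and no more. Trees and well-mixed regular networks need no agreement on gains, but among connected networks only the complete ones keep this property under replication.

Two questions remain open. The largest $n$ with infinite tolerance lies between 13 and 29, and I have not determined it. The stability results also concern the linear dynamics, and do not describe paths on which nonnegativity constraints bind.

## A Appendix

Write $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. I use Hurwitz's theorem in the following form. Suppose holomorphic functions converge locally uniformly on $\mathbb C_+$, and the limit has a zero there but is not identically zero. Then all but finitely many of the functions have a zero in $\mathbb C_+$.

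### A.1 Proof of Proposition 3.1

The series $\sum_r\mathcal E_r/r$ converges almost surely. Hence $b_t=\hat a_t+\Gamma\sum_{r>t}\mathcal E_r/r$ satisfies $b_t-\hat a_t\to0$. Recall that a nonnegative sequence tends to zero if, for some $c>0$ and all large $t$,

$$V_t\le(1-c/t)V_{t-1}+o(1/t).\tag{7}$$

In a stable economy, (2) gives $b_t=b_{t-1}-\frac1t(\Gamma Ab_{t-1}+o(1))$. A quadratic Lyapunov function for $-\Gamma A$, evaluated at $b_t$, satisfies (7). This proves the first statement.

For the second, consider the event that all $Q_t^m$ converge to equilibrium. On this event prices are eventually positive, and

$$b_t=b_{t-1}-\tfrac1t\Gamma\big(b_{t-1}-\tfrac\beta2(q_t-\bar q)+o(1)\big).$$

Perceived profit is $\beta$-strongly concave, so $\beta\|q_t-\bar q\|\le\|\hat a_{t-1}\|$ even when constraints bind. It follows that $V_t=b_t^\top\Gamma^{-1}b_t$ satisfies (7). Thus $\hat a_t\to0$, and (2) holds after some time $T$.

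Take $w\ne0$ with $w^*\Gamma A=\lambda w^*$ and $\operatorname{Re}\lambda<0$, and put $y=\Gamma w$. If $y$ summed to zero on every market, then $y^*N=0$ and

$$\lambda\,y^*\Gamma^{-1}y=y^*Ay=y^*\big(I-\tfrac\beta2H^{-1}\big)y>0,$$

which is impossible. Hence $\eta_t=y^*\mathcal E_t$ is atomless.

For $t>T$, the variable $z_t=w^*\hat a_t$ obeys $z_t=(1-\lambda/t)z_{t-1}+\eta_t/t$. The products $\Pi_t=\prod_{r=T+1}^t(1-\lambda/r)$ have modulus at least one. So $z_t\to0$ forces

$$z_T+\sum_{r>T}\frac{\eta_r}{r\Pi_r}=0.$$

For each fixed $T$ this has probability zero, since $\eta_{T+1}$ is atomless and independent of the other terms. A union over $T$ completes the proof. □

### A.2 Proof of Proposition 3.2 and of (6)

**(a)** Suppose (3) has a nonzero solution with $\operatorname{Re}s\ge0$. Multiply the link equations by $\bar q_e$, sum, and take real parts. Here and below, a bar denotes complex conjugation. This gives

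$$\sum_mZ_m+\beta\sum_j|\mu_j|^2=0,\qquad Z_m=\operatorname{Re}\sum_{j\in\mathcal J_m}\big[(1-v_e)|q_e|^2+v_eX_m\bar q_e\big].\tag{8}$$

It suffices to show that $Z_m>0$ unless $q$ vanishes on market $m$.

Fix $m$. For $g>0$ put $v=\frac{g}{2(g+s)}$, $\rho_e=\gamma_e/g-1$ and $\eta_e=1-2v_e$. Choose $g$ to minimize $\|\rho\|^2=\sum_{j\in\mathcal J_m}\rho_e^2$. The minimum equals the left side of condition (a), so $\|\rho\|^2\le8$.

Direct computation gives $v_e=v+\rho_e\eta_ev$. Also $|\eta_e|<1$, and (5) gives $\operatorname{Re}\eta_e\ge|\eta_e|^2$. Hence $\operatorname{Re}(1-v_e)=\frac12(1+\operatorname{Re}\eta_e)>|\eta_e|^2$. Put $Y^2=\sum_{j\in\mathcal J_m}|\eta_eq_e|^2$. If $q$ does not vanish on the market, then

$$Z_m>Y^2+2|vX_m|^2-\|\rho\|\,Y\,|vX_m|\ge0.$$

**(b)** The eigenvalue equation is $Sq=-s\Gamma^{-1}Hq$. Since $q^*Sq>0$, it suffices to show that $\operatorname{Re}(q^*\Gamma^{-1}Hq)>0$.

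For firm $j$, let $x$, $g$ and $g'$ have entries $q_e/\sqrt{\gamma_e}$, $\sqrt{\gamma_e}$ and $1/\sqrt{\gamma_e}$. The firm contributes

$$\beta\|x\|^2+\operatorname{Re}(x^*g'g^\top x)\ge\Big(\beta+\frac{M_j-\|g\|\|g'\|}2\Big)\|x\|^2,$$

because the symmetric part of $g'g^\top$ has no eigenvalue below $\frac12(g^\top g'-\|g\|\|g'\|)$. Condition (b) makes the coefficient positive.

**The bounds (6).** In part (a), the choice $g=(\gamma_{\max}+\gamma_{\min})/2$ gives $|\rho_e|\le\theta/2$. So (a) holds if $\theta^2J_m\le32$ for all $m$. Any two gains satisfy $\gamma/\gamma'+\gamma'/\gamma\le2+\theta^2$, so $\|g\|\|g'\|\le M_j(1+\theta^2/8)$. So (b) holds if $\theta^2M_j<16\beta$ for all $j$. □

### A.3 Proof of Theorem 1(a)

Let $R=(2+\sqrt{13})/3$, the positive root of $3R^2-4R-3$. Define

$$\kappa=\sqrt{\frac{R-1}{R+1}},\quad\omega_0=\frac{\sqrt{R^2-1}}2,\quad\tau=\frac1{R+2},\quad\Lambda=\frac\tau{1-\tau\omega_0^2},\quad\chi=1-i\kappa.$$

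Numerically, $\kappa\approx0.550$, $\omega_0\approx0.789$, $\tau\approx0.258$ and $\Lambda\approx0.308$. The following identities are exact:

$$\kappa(1-\tau)=2\tau\omega_0,\qquad1+2\kappa\omega_0=R,\qquad|\chi|^2=\frac{2R}{R+1}.$$

**Lemma A.1.** *For $\omega>0$ let $\Psi(\omega)=(1+2\kappa\omega)(\omega+1/\omega)^2$. Then*

$$\Psi(\omega)\ge\Psi(\omega_0)\big(1+\Lambda(\omega-\omega_0)^2\big),\qquad\frac{16\Psi(\omega_0)}{|\chi|^2}=8(R+1)\Big(\omega_0+\frac1{\omega_0}\Big)^2=C^2.$$

*Proof.* We have $\Psi(\omega_0)=R(R^2+3)^2/(4(R^2-1))\approx7.90$, and

$$\frac{\omega_0\Psi'(\omega_0)}{\Psi(\omega_0)}=\frac{R-1}R+\frac{2(R^2-5)}{R^2+3}=\frac{(R+1)(3R^2-4R-3)}{R(R^2+3)}=0.$$

Next, $\Psi''=2+6\omega^{-4}+12\kappa\omega+4\kappa\omega^{-3}\ge8$, as one sees by treating $\omega\le1$ and $\omega\ge1$ separately. So $\Psi(\omega)\ge\Psi(\omega_0)+4(\omega-\omega_0)^2$. Since $\Lambda\Psi(\omega_0)<4$, the inequality follows.

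Finally, $R^2+3=4R(R-1)$ gives

$$\frac{16\Psi(\omega_0)}{|\chi|^2}=\frac{2(R^2+3)^2}{R-1}=32R^2(R-1)=\tfrac{32}{27}(35+13\sqrt{13}).\qquad\square$$

For $z\in\mathbb C$ put $z^\#=|z|^{\tau-1}z$, with $0^\#=0$. The next lemma bounds the contribution of a single link.

**Lemma A.2.** *There are absolute constants $\delta_0,K_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\omega>0$, $\rho\in[-\delta,\delta]$ and $\zeta=i\omega/(1+i\omega)$. Let $\ell,\xi\in\mathbb C$ satisfy*

$$|\ell-1|\le\delta,\qquad|\xi|\le\delta,\qquad|\xi-\rho\zeta|\le\delta^2.$$

*Then, for all $f,\mu\in\mathbb C$,*

$$T:=\operatorname{Re}\Big[\chi\ell\,(f-\mu+\xi f)\,\overline{(f^\#-\mu^\#)}\Big]\ge-\Big(\frac{4\delta^2}{C^2}(1+2\kappa\omega)+K_0\delta^3\Big)|f|^{1+\tau}.$$

*Proof.* *Step 1: large differences.* For $h=h_1+ih_2$,

$$\operatorname{Re}[\chi h(\tau h_1-ih_2)]=\tau h_1^2-2\tau\omega_0h_1h_2+h_2^2\ge c_0|h|^2$$

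for some $c_0\in(0,1]$, because $\tau\omega_0^2<1$.

Let $z_r=\mu+r(f-\mu)$ and $d_r=\frac{d}{dr}z_r^\#$. At a point with $z_r\neq0$, write $u=z_r/|z_r|$ and $f-\mu=uh$. Then $d_r=|z_r|^{\tau-1}u(\tau h_1+ih_2)$. Hence

$$\operatorname{Re}[\chi(f-\mu)\bar d_r]\ge c_0|f-\mu||d_r|.$$

Integrate over $r\in[0,1]$. A singularity at $z_r=0$ is integrable because $\tau>0$. The result is

$$\operatorname{Re}\big[\chi(f-\mu)\overline{(f^\#-\mu^\#)}\big]\ge c_0|f-\mu||f^\#-\mu^\#|.$$

Take $\delta_0\le c_0/4$. Since $|\chi|\le2$ and $|\ell|\le2$,

$$T\ge|f^\#-\mu^\#|\big((c_0-2\delta)|f-\mu|-4\delta|f|\big).$$

Thus $T\ge0$ whenever $|f-\mu|\ge8\delta|f|/c_0$. This covers $f=0$.

*Step 2: small differences.* Multiplying $f$ and $\mu$ by $z$ multiplies $T$ by $|z|^{1+\tau}$. So we may take $f=1$ and $\mu=1-h$ with $|h|<8\delta/c_0$. For $\delta_0$ small, $1-(1-h)^\#=\tau h_1+ih_2+O(\delta^2)$. Also $\rho\zeta=g(\omega+i)$, where $g=\rho/(\omega+1/\omega)$. Therefore, with an absolute implied constant,

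$$T=\Phi+O(\delta^3),\qquad\Phi=\operatorname{Re}\big[\chi\,(h+g(\omega+i))(\tau h_1-ih_2)\big].$$

Define real $x,y$ by $h+g(\omega+i)=\bar\chi(x+iy)$. Then $h_1=x-\kappa y-g\omega$ and $h_2=\kappa x+y-g$, so

$$\begin{aligned}\Phi/|\chi|^2&=\tau xh_1+yh_2\\&=(y+\tau\omega_0x)^2-g(y+\tau\omega_0x)+\tau(1-\tau\omega_0^2)x^2-g\tau(\omega-\omega_0)x\\&\ge-\frac{g^2}4\big(1+\Lambda(\omega-\omega_0)^2\big).\end{aligned}$$

By Lemma A.1,

$$\Phi\ge-\frac{|\chi|^2g^2\Psi(\omega)}{4\Psi(\omega_0)}=-\frac{4\rho^2}{C^2}(1+2\kappa\omega).\qquad\square$$

*Proof of Theorem 1(a).* A common rescaling of the gains does not affect stability. Dividing by $(\gamma_{\max}+\gamma_{\min})/2$, we may assume $|\gamma_e-1|\le\delta:=c/(2\sqrt n)$.

This set of gains is convex and contains the stable choice $\Gamma=I$. By continuity of eigenvalues, it suffices to exclude purely imaginary eigenvalues throughout the set. The matrix $\Gamma A$ is real and invertible, so only $s=i\omega$ with $\omega>0$ needs to be considered.

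Take a solution of (3) and put

$$v=\frac1{2(1+s)},\quad f_m=vX_m,\quad\xi_e=\frac{v_e}v-1=\frac{(\gamma_e-1)s}{\gamma_e+s},\quad\ell_e=\frac{1-v}{1-v_e}.$$

Then $|\xi_e|\le\delta$, and (5) gives $|\ell_e-1|=|v\xi_e|/|1-v_e|\le\delta$. Moreover,

$$|\xi_e-(\gamma_e-1)\zeta|=\frac{(\gamma_e-1)^2|s|}{|\gamma_e+s||1+s|}\le\delta^2.$$

So, for large $n$, Lemma A.2 applies on every link with $f=f_m$ and $\mu=\mu_j$. Call the resulting quantity $T_e$.

The link equation says $(1-v)q_e=-\ell_e(f_m-\mu_j+\xi_ef_m)$. The market and firm equations give

$$\sum_eq_e\overline{(f_m^\#-\mu_j^\#)}=\frac1v\sum_m|f_m|^{1+\tau}+\beta\sum_j|\mu_j|^{1+\tau}.$$

Multiply by $\chi(1-v)$, use $(1-v)/v=1+2i\omega$, and take real parts:

$$\sum_eT_e+(1+2\kappa\omega)\sum_m|f_m|^{1+\tau}+\beta\operatorname{Re}[\chi(1-v)]\sum_j|\mu_j|^{1+\tau}=0.$$

Here $\operatorname{Re}[\chi(1-v)]\ge1-|\chi|/2>0$. Each market has at most $n$ links, and $4n\delta^2=c^2<C^2$. Lemma A.2 therefore yields

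$$\Big(1-\frac{c^2}{C^2}-K_0n\delta^3\Big)\sum_m|f_m|^{1+\tau}+\beta\Big(1-\frac{|\chi|}2\Big)\sum_j|\mu_j|^{1+\tau}\le0.$$

Since $n\delta^3\to0$, the first coefficient is positive once $n$ exceeds a bound that depends only on $c$. Then $f=0$ and $\mu=0$, and hence $q=0$. □

### A.4 Proof of Theorem 1(b)

**Lemma A.3.** *Fix positive integers $d_1,d_2$ and gains $\gamma_1,\gamma_2$, and put $v_i=\frac{\gamma_i}{2(\gamma_i+s)}$. Suppose that*

$$D(s)=2-v_1-v_2+\big(\sqrt{d_1v_1}-\sqrt{d_2v_2}\big)^2,$$

*with principal square roots, has a zero in $\mathbb C_+$. Then there is a network with two markets per firm, at most $d_1+d_2$ firms per market and gains in $\{\gamma_1,\gamma_2\}$ that is unstable for all small $\beta$.*

*Proof.* Take layers $l=0,\dots,L$, where layer $l$ has $d_1^ld_2^{L-l}$ markets. For $l=1,\dots,L$, add $d_1^ld_2^{L-l+1}$ firms of level $l$. Each of them serves one market of layer $l-1$ with gain $\gamma_1$, and one market of layer $l$ with gain $\gamma_2$. Assign $d_1$ of these firms to each market of layer $l-1$, and $d_2$ to each market of layer $l$.

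As $\beta\to0$, the matrix $\beta H^{-1}=I-F/(\beta+2)$ tends to $P=I-F/2$. So $A$ tends to $A_0=I+\frac12(N-I)P$. It suffices to find an eigenvalue $-s$ of $\Gamma A_0$ with $s\in\mathbb C_+$.

Give each firm of level $l$ the quantity $-x_l$ in layer $l-1$ and $x_l$ in layer $l$. Markets in layer $l$ then have total $X_l=d_2x_l-d_1x_{l+1}$, where $x_0=x_{L+1}=0$. Set $a_e=-v_e(X_m-q_e)$. If $Pa=q$, then $\Gamma A_0a=-sa$.

The condition $Pa=q$ reads $v_1(X_{l-1}+x_l)-v_2(X_l-x_l)=2x_l$. Equivalently,

$$\big[2+(d_1-1)v_1+(d_2-1)v_2\big]x_l=d_1v_2x_{l+1}+d_2v_1x_{l-1}.$$

Put $\varphi=\pi/(L+1)$. The vector $x_l=(\sqrt{d_2v_1}/\sqrt{d_1v_2})^l\sin(l\varphi)$ is a nonzero solution provided that

$$2+(d_1-1)v_1+(d_2-1)v_2-2\cos\varphi\,\sqrt{d_1v_1}\sqrt{d_2v_2}=0.$$

As $L\to\infty$, the left side converges locally uniformly to $D$. Since $D(s)\to2$ as $s\to\infty$, the limit is not identically zero. Hurwitz's theorem gives a root in $\mathbb C_+$ for large $L$. □

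*Proof of Theorem 1(b).* For real constants $b$ and $c'>0$, take

$$\gamma_1=1,\qquad\gamma_2=1+\frac{c'}{\sqrt n},\qquad d_1=\Big\lfloor\frac n2+\frac{b\sqrt n}4\Big\rfloor,\qquad d_2=n-d_1.$$

Write $\zeta(s)=s/(1+s)$. Locally uniformly on $\mathbb C_+$,

$$\frac{d_2v_2}{d_1v_1}=1+\frac{c'\zeta(s)-b}{\sqrt n}+O(1/n).$$

It follows that

$$\frac{8D(s)}{v_1}\to16(1+2s)+(c'\zeta(s)-b)^2.$$

The limit is not identically zero. It vanishes at a prescribed point $s_0\in\mathbb C_+$ with $\operatorname{Im}s_0>0$ if $c'\zeta(s_0)-b=4i\sqrt{1+2s_0}$. The real part of this equation determines $b$, and the imaginary part gives

$$c'=\frac{4\operatorname{Re}\sqrt{1+2s_0}}{\operatorname{Im}\zeta(s_0)}.$$

Let $s_0\to i\omega_0$ within $\mathbb C_+$. Because $|1+2i\omega_0|=R$, Lemma A.1 gives

$$c'^2\to8(R+1)(\omega_0+1/\omega_0)^2=C^2.$$

We may therefore fix $s_0\in\mathbb C_+$ with $c'<c$. By Hurwitz's theorem, $D$ has a zero in $\mathbb C_+$ for all large $n$. Lemma A.3 now applies. □

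### A.5 Proof of Proposition 4.1

Let $\operatorname{Re}s>-\gamma_{\min}/2$. The link equation can be written as $q_e-\mu_j=u_e(\mu_j-X_m)$, where $u_e=\gamma_e/(\gamma_e+2s)$ has positive real part. Hence

$$0\le\operatorname{Re}\sum_e(q_e-\mu_j)\overline{(\mu_j-X_m)}=\operatorname{Re}(X^*G\mu)-\|X\|^2-(d+\beta)\|\mu\|^2.$$

By regularity, $G=\frac d{|\mathcal M|}\mathbf 1\mathbf 1^\top+G_0$ with $\|G_0\|=\sigma_2(G)$. By (4), the rank-one part contributes $-\frac{d\beta}{|\mathcal M|}|\sum_j\mu_j|^2\le0$. Therefore

$$\|X\|^2+(d+\beta)\|\mu\|^2\le\sigma_2(G)\|X\|\|\mu\|.$$

Since $\sigma_2(G)<2\sqrt{d+\beta}$, this forces $X=0$ and $\mu=0$. Thus $q=0$. □

### A.6 Proof of Proposition 4.2

Take a solution of (3) with $\operatorname{Re}s\ge0$. By conjugation we may assume $\operatorname{Im}s\ge0$, so that $\arg v_e\in[-\pi/2,0]$.

Let $\Sigma=\{z\ne0:|\arg z|\le\pi/4\}$. This set is closed under sums and reciprocals. It contains $1-z$ whenever $|z|\le1/\sqrt2$.

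Root each component at a firm. I prove two claims about links $e=(m,j)$, by induction from the leaves.

1. If $m$ is the child, then $X_m-q_e=-b_eq_e$ for some $b_e$ with $|b_e|\le\sqrt2$.
2. If $j$ is the child, then $\mu_j=-r_eq_e$ for some $r_e\in\Sigma$.

Consider a firm $j$ with parent link $e$. On each link $e'$ to a child, claim 1 and the link equation give $q_{e'}=W_{e'}\mu_j$, where $W_{e'}=(1-v_{e'}b_{e'})^{-1}$. By (5), $W_{e'}\in\Sigma$. The firm equation becomes $q_e=-(\beta+\sum W_{e'})\mu_j$, which proves claim 2.

Consider a market $m$ with parent link $e$. On each link $e'$ to a child, claim 2 gives $q_{e'}=-U_{e'}X_m$, where $U_{e'}=v_{e'}/(1-v_{e'}+r_{e'})$. The denominator lies in $\Sigma$, so $\arg U_{e'}\in[-3\pi/4,\pi/4]$. Thus $U=\sum U_{e'}$ satisfies $\operatorname{Re}(e^{i\pi/4}U)\ge0$, and in particular $U\neq-1$. The market equation gives $b_e=U/(1+U)$. Either $U=0$, or

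$$|1/b_e|\ge\operatorname{Re}\big[e^{-i\pi/4}(1+1/U)\big]\ge1/\sqrt2.$$

This proves claim 1.

At the root, the firm equation is $(\beta+\sum W_{e'})\mu_j=0$, so $\mu_j=0$. Moving down the tree, the relations above give $q=0$. □

### A.7 Proof of Proposition 4.3

Number the markets $1,\dots,2L$ and let $\theta=K/L$. For $m>L$, the firms joining $m-1$ and $m$ use gain $1+\theta$ on market $m-1$. All other gains are one.

Seek solutions of (3) in which firms joining the same pair behave identically. Eliminating $q$ through the link equations leaves a square linear system in $(X,\mu)$. Replace the last market equation by (4), which is an invertible row operation, and divide the other market equations by $k$. With $\beta=k^{-2}$, the coefficients converge locally uniformly on $\mathbb C_+$ as $k\to\infty$.

In the limit system, the market and firm equations force $q_e=0$ link by link, starting from market 1. Hence $\mu_j=v_eX_m$ on every link. This gives $X_1=\dots=X_L$ and $X_{L+l}=r^lX_L$, where

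$$r=1+\frac{\theta s}{1+\theta+s}.$$

Equation (4) becomes $\sum_mX_m=0$. The limit system is therefore singular exactly when

$$1+\frac1L\sum_{l=1}^Lr^l=0.\tag{9}$$

The left side is positive for real $s>0$. As $L\to\infty$, it converges locally uniformly to $1+(e^{K\zeta}-1)/(K\zeta)$, where $\zeta=s/(1+s)$.

The function $e^y+y-1$ has order one and is not a polynomial times an exponential. By Hadamard's factorization theorem it has infinitely many zeros. Choose a zero with $|y|>2$. Then $|e^y|=|1-y|>1$, so $\operatorname{Re}y>0$.

Fix $K>|y|^2/\operatorname{Re}y$. Then $y/K$ lies in the disc $|\zeta-\frac12|<\frac12$, which is the image of $\mathbb C_+$ under $\zeta$. By Hurwitz's theorem, (9) has a root in $\mathbb C_+$ for large $L$. A second application, to the determinant as $k\to\infty$, completes the proof. □

### A.8 Proof of Proposition 5.1

Suppose $J_m\le13$ for all $m$, and let $\operatorname{Re}s\ge0$. In (8), write $v_e=0.3+(v_e-0.3)$ and put $x_e=\operatorname{Re}v_e\geq0$. Then

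$$Z_m\ge\sum_{j\in\mathcal J_m}\Big[\frac{0.3}{13}|X_m|^2-|v_e-0.3||X_m||q_e|+(1-x_e)|q_e|^2\Big].$$

By (5), $13|v_e-0.3|^2\le1.17-1.3x_e<1.2(1-x_e)$. Each summand is therefore positive definite in $(|X_m|,|q_e|)$, and (8) forces $q=0$.

For $n=30$, apply Lemma A.3 with $d_1=23$, $d_2=7$ and $\gamma_1=1$. As $\gamma_2\to\infty$, locally uniformly on $\mathbb C_+$,

$$D(s)\to5+\frac{11}{1+s}-\frac{\sqrt{161}}{\sqrt{1+s}}.$$

The limit vanishes when $\sqrt{1+s}=(\sqrt{161}+i\sqrt{59})/10$, and there $\operatorname{Re}s=1/50$. By Hurwitz's theorem, $D$ has a zero in $\mathbb C_+$ for large finite $\gamma_2$. □

### A.9 Proof of Theorem 2

Replicas of a complete network are complete, so Proposition 4.1 proves the first statement.

Now let the network be connected and not complete. Then two firms have market sets $\mathcal T$ and $\mathcal S$ with $\mathcal T\cap\mathcal S\ne\emptyset$ and $\mathcal T\not\subseteq\mathcal S$. Otherwise any two firms sharing a market would have equal market sets, and connectedness would imply completeness.

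Call $\mathcal T\setminus\mathcal S$, $\mathcal T\cap\mathcal S$ and $\mathcal S\setminus\mathcal T$ classes 1, 2 and 3. Their sizes are $n_1\ge1$, $n_2\ge1$ and $n_3\ge0$. If $n_3=0$, omit class 3 below.

*Step 1: the economy.* Put $h=n_2+1$ and $\beta=\nu/k^2$ with $\nu>0$. Use three groups of firms:

- $k$ copies of $\mathcal T$, with gain $\gamma'$ on class 1 and gain $1$ on class 2;
- $hk$ copies of $\mathcal T$, with gain $0$ on class 1 and gain $\gamma''$ on class 2;
- $k^2$ copies of $\mathcal S$, with gain $\gamma'''$ on every link.

Give all other firms zero gains, and set their $q$ and $\mu$ to zero. Every sufficiently large replica contains these groups. An eigenvalue with negative real part persists when the zero gains are made slightly positive. It therefore suffices to find a nonzero solution of (3) with $s\in\mathbb C_+$ for one value of $k$.

*Step 2: the limit system.* Seek a solution that is constant on each class and each group, and mark the groups by primes. Eliminate $q$ as in Appendix A.7. Divide the class 1 equation by $k$, divide the class 3 equation by $k^2$, and replace the class 2 equation by (4). The coefficients then converge locally uniformly on $\mathbb C_+$ as $k\to\infty$.

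In the limit, each copy of $\mathcal T$ satisfies $n_1q_1+n_2q_2=0$. Its link equations give

$$q_1=\frac{n_2(v_2X_2-v_1X_1)}\Delta,\qquad\Delta=n_2(1-v_1)+n_1(1-v_2)\ne0.$$

The class 1 equation is $q_1'+hq_1''=0$. Since $v_1''=0$, it says

$$X_1=Z(s)X_2,\qquad Z(s)=\frac1{v_1'}\Big(v_2'+h\frac{\Delta'}{\Delta''}v_2''\Big).$$

The class 3 equation and the firm equation of the third group force that group's quantities to vanish. Hence $X_3=X_2$ and $\mu'''=v'''X_2$. By (4), the limit system is singular exactly when

$$n_1Z(s)+n_2+n_3+\nu v'''(s)=0.\tag{10}$$

The left side is positive for real $s>0$. By Hurwitz's theorem, it remains to choose the parameters so that (10) has a root in $\mathbb C_+$.

*Step 3: the parameters.* As $\gamma'\to0$ and $\gamma''\to\infty$,

$$\gamma'Z(i)\to2i\Big[\frac{1-i}4+h\,\frac{n_2+n_1(3+i)/4}{2n_2+n_1}\Big].$$

The bracket has positive real part. Its imaginary part is positive when $hn_1>2n_2+n_1$. Steps 1 and 2 hold for any positive integer $h$, so we now increase $h$ to $2n_2+2$, which meets this condition.

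For small $\gamma'$ and large $\gamma''$, the number $w(s)=-(n_1Z(s)+n_2+n_3)$ then lies in the open fourth quadrant at $s=i$. Fix such gains. By continuity, some $s_0\in\mathbb C_+$ near $i$ satisfies $\arg w(s_0)\in(-\arg s_0,0)$.

As $\gamma'''$ ranges over $(0,\infty)$, $\arg v'''(s_0)$ ranges over this entire interval. Choose $\gamma'''$ so that the two arguments agree, and then choose $\nu>0$ so that $\nu v'''(s_0)=w(s_0)$. Then $s_0$ solves (10). □
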